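# Analysing Spectral Learning of Nonparametric HMMs via a Single Change of Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kandasamy, Al-Shedivat and Xing bounded the number of samples with which a spectral algorithm learns, in total variation, an $m$-state hidden Markov model (HMM) with Hölder emission densities. Their proof develops a perturbation theory for continuous matrices and uses an empirical process inequality. We give a short proof that needs neither. One data-dependent change of basis writes the algorithm's output as the true parameters plus explicit errors, and McDiarmid's inequality controls the density estimates. The argument also sharpens the bound: the explicit power of $m$ disappears, the dependence on the smallest singular value improves, and the factor $\log N$ can be removed.

## 1 Introduction

Spectral methods learn an HMM from the joint law of three consecutive observations, using a singular value decomposition (SVD) and a pseudo-inverse. Hsu, Kakade and Zhang [2] analysed this approach for discrete observations. Kandasamy, Al-Shedivat and Xing [1] extended it to $\beta$-Hölder emission densities on $[0,1]$. Their main theorem says that $N$ triples determine the density of $t$ observations to $L^1$ error $\epsilon$, with probability $1-\delta$, once

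$$
\frac{N}{\log N}\;\ge\; C\,m^{1+\frac{3}{2\beta}}\,\frac{\kappa^{2+\frac3\beta}}{\sigma^{4+\frac4\beta}}\Big(\frac t\epsilon\Big)^{2+\frac3\beta}\Big(\log\frac1\delta\Big)^{1+\frac3{2\beta}}. \tag{1}
$$

Here $\kappa$ is the condition number of the emissions and $\sigma$ is the $m$th singular value of the pair density.

Most of that proof compares estimated singular vectors and pseudo-inverses with the true ones. This takes infinite-dimensional versions of Sylvester's equation, the CS decomposition, Wedin's theorem and a pseudo-inverse perturbation theorem. We show that the comparison is unnecessary. Our contributions are:

1. We replace this perturbation theory by one identity, equation (10). It yields a basis in which the errors can be read off directly.
2. We replace the empirical process argument by bounded differences, and the multivariate Hölder analysis by Taylor's formula in one variable.
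3. We deduce the theorem under a weaker condition than (1). The only non-elementary tools are the SVD and McDiarmid's inequality.

**Related Work:** The observable representation goes back to Jaeger [3]. The analysis of [2] is the template for [1], and for extensions to reduced-rank HMMs [4], kernel embeddings [5] and finitely correlated quantum states [6]. Foster, Rodu and Ungar [7] give an elementary proof for a related discrete estimator. However, they take the singular subspace as known, and their bound involves the smallest entry of the moments. De Castro, Gassiat and Le Corff [8] study a different spectral estimator, which recovers the emissions and transitions themselves.

Several ingredients below are borrowed. From [2] we take the factorisation (4), the use of the $\ell^1$ norm in hidden-state coordinates, and the product bound that ends the proof of Lemma 4 (their Lemma 12). The identity (10) is a form of the residual equation behind Wedin's theorem [9], and Huang and Liu [10] use a similar device for the ESPRIT algorithm. Applying McDiarmid's inequality [11] to the norm of a density estimation error is classical; see Devroye [12]. The boundary kernel in Section 4.1 is from Bertin, El Kolei and Klutchnikoff [13]. What we add is the choice of basis in Lemma 2 and the exact error formulas it gives.

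## 2 A Thimble-sized Review of Continuous Linear Algebra

In the language of [1], a *qmatrix* is a linear map $\mathbb R^m\to L^2[0,1]$, that is, a list of $m$ functions. A *cmatrix* is a function $Q\in L^2([0,1]^2)$ acting as an integral operator. We write $\top$ for the adjoint and $\dagger$ for the pseudo-inverse. The symbol $\|\cdot\|$ denotes the Euclidean norm, the norm of $L^2[0,1]$, or the corresponding operator norm, and $\|a\|_1=\sum_j|a_j|$. By Cauchy–Schwarz, $\|Q\|\le\|Q\|_{L^2}$.

We need two facts about the SVD. First, $\sigma_m(Q)=\max_{\dim S=m}\min_{f\in S,\|f\|=1}\|Qf\|$, so the triangle inequality gives $\sigma_m(Q+E)\ge\sigma_m(Q)-\|E\|$.

Second, suppose $\sigma_m(Q)>0$. Let $U$ and $V$ hold the first $m$ left and right singular vectors, and let $\Sigma$ hold the singular values. Then $U^\top Q=\Sigma V^\top$, so $(U^\top Q)^\dagger=V\Sigma^{-1}$. Hence

$$
Q\,(U^\top Q)^\dagger=U,\qquad \|(U^\top Q)^\dagger\|=1/\sigma_m(Q). \tag{2}
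$$

## 3 Nonparametric HMMs and Their Observable Densities

**Notation:** The hidden chain has initial distribution $\pi\in\mathbb R^m$ and moves from state $j$ to state $i$ with probability $T_{ij}$. In state $j$ it emits a point of $[0,1]$ with density $O_j$. Let $O=[O_1,\dots,O_m]$ and $A(x)=T\operatorname{diag}(O_1(x),\dots,O_m(x))$, and let $\mathbf 1\in\mathbb R^m$ be the all-ones vector. Then

$$
p(x_{1:t})=\mathbf 1^\top A(x_t)\cdots A(x_1)\pi,\qquad \int_0^1\|A(x)a\|_1\,dx\le\|a\|_1\quad(a\in\mathbb R^m). \tag{3}
$$

The first formula is a sum over hidden paths. The second holds because $\|A(x)a\|_1\le\sum_jO_j(x)|a_j|$.

**Observable Densities:** Let $P_1$, $P_{21}$ and $P_{321}$ be the densities of $x_1$, $(x_2,x_1)$ and $(x_3,x_2,x_1)$. Each is a convex combination of products of emission densities. We regard $P_{21}$ and $P_{3x1}=P_{321}(\cdot,x,\cdot)$ as cmatrices. Put $W=T\operatorname{diag}(\pi)O^\top$. Summing over hidden states, and using $\mathbf 1^\top T=\mathbf 1^\top$, gives

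$$
P_1=O\pi,\qquad P_1^\top=\mathbf 1^\top W,\qquad P_{21}=OW,\qquad P_{3x1}=OA(x)W. \tag{4}
$$

## 4 Spectral Learning with Nonparametric Emissions

The data are $N$ independent copies $(X_1^{(n)},X_2^{(n)},X_3^{(n)})$ of the first three observations.

### 4.1 Kernel Density Estimation

Let $r$ be the largest integer strictly below $\beta$. A *kernel of order $\beta$ on $[0,1]$* is a family $k_h(x,y)$, $0<h\le\frac12$, with a constant $c_K$ such that

$$
\int_0^1 k_h(x,y)q(y)\,dy=q(x),\qquad \int_0^1|k_h(x,y)||x-y|^\beta dy\le c_Kh^\beta,\qquad \|k_h(\cdot,y)\|^2\le\frac{c_K}h \tag{5}
$$

for all $x,y\in[0,1]$ and all polynomials $q$ of degree at most $r$.

For example, take $K\in L^2[0,1]$ with the moment conditions of [1]: $\int_0^1K=1$ and $\int_0^1s^\alpha K(s)\,ds=0$ for $1\le\alpha\le r$. Extend $K$ by zero and set $k_h(x,y)=h^{-1}K(\pm(x-y)/h)$, with the plus sign exactly when $x>\frac12$. The sign keeps the window inside $[0,1]$, and a change of variables gives (5) with $c_K=2\|K\|^2$.

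The estimates $\hat P_1,\hat P_{21},\hat P_{321}$ are the cases $d=1,2,3$ of

$$
\hat f(x_d,\dots,x_1)=\frac1N\sum_{n=1}^N\prod_{i=1}^dk_{h_d}\big(x_i,X_i^{(n)}\big).
$$

Given $\ell\ge1$, we allow any deterministic bandwidths with

$$
N^{-1/(2\beta+d)}\le h_d\le h_*:=(\ell/N)^{1/(2\beta+3)}. \tag{6}
$$

The bandwidths of [1] are $h_d=(\log N/N)^{1/(2\beta+d)}$. They satisfy (6) with $\ell=\log N$ for $N\ge3$.

### 4.2 The Spectral Algorithm

Let $\hat U$ hold the first $m$ left singular vectors of $\hat P_{21}$, and put $R=(\hat U^\top\hat P_{21})^\dagger$. The algorithm of [1] returns

$$
\hat b_1=\hat U^\top\hat P_1,\qquad \hat b_\infty^\top=\hat P_1^\top R,\qquad \hat B(x)=\hat U^\top\hat P_{3x1}R, \tag{7}
$$

and estimates the joint density by $\hat p(x_{1:t})=\hat b_\infty^\top\hat B(x_t)\cdots\hat B(x_1)\hat b_1$. (The formula for $\hat b_\infty$ printed in [1] omits the hat on $P_{21}$.)

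## 5 Analysis

**Assumption 1.** Every entry of $\pi$ is positive, and $T$ and $O$ have rank $m$.

**Assumption 2.** Each $O_j$ is $r$ times differentiable, with $|O_j^{(r)}(x)-O_j^{(r)}(y)|\le L|x-y|^{\beta-r}$ on $[0,1]$.

These are the assumptions of [1], except that we impose nothing on the lower derivatives. Write $\sigma=\sigma_m(P_{21})$ and $\kappa=\sigma_1(O)/\sigma_m(O)$. By Assumption 1, $O$ is injective and $W$ is onto, so $\sigma>0$. Throughout, $\lesssim$ hides a constant depending only on $\beta$, $L$ and the fixed kernel.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let the kernel and bandwidths satisfy (5) and (6). There is a constant $C$, depending only on $\beta$, $L$ and the kernel, with the following property. If $\epsilon,\delta\in(0,1)$, $t\ge1$ and*

$$
\frac N\ell\;\ge\;C\Big(\frac{\kappa\,t}{\sigma\,\epsilon}\Big)^{2+\frac3\beta}\Big(\log\frac2\delta\Big)^{1+\frac3{2\beta}}, \tag{8}
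$$

*then $\int|p(x_{1:t})-\hat p(x_{1:t})|\,dx_{1:t}\le\epsilon$ with probability at least $1-\delta$.*

**Synopsis:** Take $\ell=\log N$. We have $m\ge1$, and $\sigma\lesssim1$ by (9) and Lemma 3 below. So (1) implies (8), and Theorem 1 contains the main theorem of [1]. Taking $\ell=1$ removes the logarithm, which settles a question raised there.

This comparison makes explicit two conventions on which the proof in [1] also relies.

- *The failure probability.* Condition (1) places no constraint on $N$ as $\delta\to1$. It must be read with $\delta$ bounded away from $1$, and then $\log(1/\delta)$ and $\log(2/\delta)$ are comparable.
- *The endpoints.* The proof in [1] uses an $L^2$ bias of order $h^\beta$. In general this requires the kernel to keep its order near $0$ and $1$, as in (5); see [13, Proposition 1]. Appendix D treats convolution kernels with no such correction. For $\beta\le1$ the theorem still holds, with a common bandwidth. For $\beta>1$ it is false with the bandwidths of [1].

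### 5.1 A Change of Basis

Let $M=\max_j\|O_j\|$. Then

$$
M\ge1,\qquad \sigma\le M^2,\qquad \kappa^{-1}\|a\|_1\le\|Oa\|\le M\|a\|_1\quad(a\in\mathbb R^m). \tag{9}
$$

Indeed, $\|O_j\|\ge\int O_j=1$. The triangle inequality gives $\sigma\le\|P_{21}\|_{L^2}\le M^2$ and $\|Oa\|\le M\|a\|_1$. Finally, $O^\top$ maps the constant function $1$ to $\mathbf 1$, so $\sigma_1(O)\ge\sqrt m$. Therefore $\|a\|_1\le\sqrt m\,\|a\|\le\kappa\|Oa\|$.

Our change of basis is the $m\times m$ matrix $Z=WR$.

**Lemma 2 (Change of Basis).** *Let $E=\hat P_{21}-P_{21}$ and suppose $\|E\|\le\sigma/3$. Then $Z$ is invertible, and the maps $F=Z\hat U^\top$ and $G=RZ^{-1}$ satisfy*

$$
WG=I,\qquad FO=I-FEG,\qquad \|Ff\|_1\le\tfrac32\kappa\|f\|,\qquad \|Ga\|\le\frac{3M}\sigma\|a\|_1
$$

*for all $f\in L^2[0,1]$ and $a\in\mathbb R^m$.*

### 5.2 Concentration of the Density Estimates

Let $\eta$ be the largest of $\|\hat P_1-P_1\|_{L^2}$, $\|\hat P_{21}-P_{21}\|_{L^2}$ and $\|\hat P_{321}-P_{321}\|_{L^2}$.

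**Lemma 3.** *We have $M\lesssim1$. If $h_*\le\frac12$, then $\eta\lesssim h_*^\beta\sqrt{\log(2/\delta)}$ with probability at least $1-\delta$.*

**On the Proofs:** Appendices A and B prove the two lemmas, and Appendix C deduces Theorem 1. The idea is that $G$ cancels the factor $W$ in (4) exactly, while $F$ cancels $O$ up to a known error. The analyses in [1, 2] subtract two pseudo-inverses, at a cost of $\|E\|/\sigma^2$. Here the only pseudo-inverse is the one the algorithm computes, so only one factor $1/\sigma$ appears.

## 6 Conclusion

The guarantee of [1] follows from one change of basis and one standard concentration inequality. The total variation error is at most of order $t\kappa/\sigma$ times the $L^2$ error of the density estimates, as long as this product is small. That step is deterministic, so it applies to any density estimator. We make no claim that the exponent of $\epsilon$ in (8) is optimal.

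## A The Change of Basis

**Proof of Lemma 2.** Since $\sigma_m(\hat P_{21})\ge2\sigma/3$, equation (2) gives $\hat P_{21}R=\hat U$ and $\|R\|\le3/(2\sigma)$. By (4),

$$
OZ=P_{21}R=\hat U-ER. \tag{10}
$$

Now $\hat U$ is an isometry and $\|ER\|\le\frac12$, so

$$
\tfrac12\|b\|\le\|OZb\|\le\tfrac32\|b\|\qquad(b\in\mathbb R^m).
$$

In particular, $Z$ is invertible. Combining these bounds with (9),

$$
\|Ff\|_1\le\kappa\|OZ\hat U^\top f\|\le\tfrac32\kappa\|f\|,\qquad
\|Ga\|\le\frac3{2\sigma}\|Z^{-1}a\|\le\frac3\sigma\|Oa\|\le\frac{3M}\sigma\|a\|_1 .
$$

Finally, $WG=ZZ^{-1}=I$, and therefore $FO+FEG=F\hat P_{21}G=Z\hat U^\top\hat UZ^{-1}=I$. ∎

## B Concentration of the Kernel Density Estimates

We use McDiarmid's inequality [11] in the following form. Let $\phi$ be a function of $N$ independent variables, and suppose that changing any one of them changes $\phi$ by at most $b$. Then $\mathbb P(\phi\ge\mathbb E\phi+u)\le\exp(-2u^2/(Nb^2))$ for $u>0$.

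**Proof of Lemma 3.** Let $\bar O_j(x)=\int_0^1k_h(x,y)O_j(y)\,dy$. The degree-$r$ Taylor polynomial of $O_j$ at $x$ differs from $O_j(y)$ by at most $L|x-y|^\beta$. The first two conditions in (5) thus give $|\bar O_j-O_j|\le Lc_Kh^\beta$ everywhere. The third gives $\|\bar O_j\|\le\sqrt{c_K/h}$, because $\bar O_j$ is an average of the functions $k_h(\cdot,y)$. Taking $h=\frac12$ shows that $M\le\sqrt{2c_K}+Lc_K$.

Now let $f$ be one of the three densities, let $d$ be its dimension, and put $h=h_d$.

*Bias.* The density $f$ is a convex combination of products of $d$ of the $O_j$, and $\mathbb E\hat f$ is the same combination of products of the $\bar O_j$. Replacing one factor at a time,

$$
\|\mathbb E\hat f-f\|_{L^2}\le d\,(M+Lc_K)^{d-1}Lc_Kh^\beta\lesssim h^\beta .
$$

*Fluctuation.* The estimate $\hat f$ is the mean of $N$ independent functions, each of $L^2$ norm at most $D=(c_K/h)^{d/2}$. Put $\phi=\|\hat f-\mathbb E\hat f\|_{L^2}$. By independence, $(\mathbb E\phi)^2\le\mathbb E\phi^2\le D^2/N$. Changing one triple changes $\phi$ by at most $2D/N$. So, with probability at least $1-\delta/3$,

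$$
\|\hat f-\mathbb E\hat f\|_{L^2}\le\frac D{\sqrt N}\Big(1+\sqrt{2\log(3/\delta)}\Big)\lesssim h^\beta\sqrt{\log(2/\delta)}. \tag{11}
$$

The last step uses $Nh^{2\beta+d}\ge1$ from (6). Add the two bounds, use $h\le h_*$, and take a union bound over $d=1,2,3$. ∎

## C Error Analysis of the Spectral Algorithm

**Lemma 4.** *Suppose $\eta\le\sigma/3$, and put $\Delta=9M^2\kappa\eta/\sigma$. Then for every $t\ge1$,*

$$
\int|p(x_{1:t})-\hat p(x_{1:t})|\,dx_{1:t}\le(1+\Delta)^{t+2}-1 .
$$

**Proof.** Let $e=\hat P_1-P_1$ and $E_x=\hat P_{3x1}-P_{3x1}$. We have $\|e\|\le\eta$ and $\|E\|\le\eta$. By Cauchy–Schwarz, also $\int\|E_x\|\,dx\le(\int\|E_x\|_{L^2}^2\,dx)^{1/2}\le\eta$.

Conjugating the parameters by $Z$ leaves $\hat p$ unchanged. By (7), (4) and the two identities of Lemma 2, the conjugated parameters are

$$
\begin{aligned}
\hat b_\infty^\top Z^{-1}&=\hat P_1^\top G&&=\mathbf 1^\top+e^\top G,\\
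Z\hat B(x)Z^{-1}&=F\hat P_{3x1}G&&=A(x)+F\big(E_xG-EGA(x)\big),\\
Z\hat b_1&=F\hat P_1&&=\pi+F(e-EG\pi).
\end{aligned}
$$

Each is the true parameter plus an error. The two inequalities of Lemma 2, with (3) and (9), bound these errors for all $a\in\mathbb R^m$:

$$
\begin{aligned}
|e^\top Ga|&\le\eta\,\frac{3M}\sigma\|a\|_1\le\Delta\|a\|_1,\\
\int\big\|F\big(E_xG-EGA(x)\big)a\big\|_1dx&\le\frac{3\kappa}2\cdot2\eta\cdot\frac{3M}\sigma\|a\|_1\le\Delta\|a\|_1,\\
\|F(e-EG\pi)\|_1&\le\frac{3\kappa}2\,\eta\Big(1+\frac{3M}\sigma\Big)\le\Delta .
\end{aligned}
$$

The true parameters $\mathbf 1^\top$, $A(x)$ and $\pi$ satisfy the same three bounds with $1$ in place of $\Delta$.

Expand the product of $t+2$ factors that defines $\hat p$. The term with no error factor is $p$. A term with $k$ error factors has $L^1$ norm at most $\Delta^k$, as one sees by applying the bounds from left to right and integrating out $x_t,\dots,x_1$ in turn. The sum of these bounds is $\sum_{k\ge1}\binom{t+2}k\Delta^k=(1+\Delta)^{t+2}-1$. ∎

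**Proof of Theorem 1.** With $c=C^{-\beta/(2\beta+3)}$, condition (8) reads

$$
h_*^\beta\sqrt{\log(2/\delta)}\le c\,\frac{\sigma\epsilon}{\kappa t}. \tag{12}
$$

Recall that $\sigma\le M^2\lesssim1$. If $c$ is small enough, then $h_*\le\frac12$, and Lemma 3 gives $\eta\le\sigma\epsilon/(54M^2\kappa t)$ with probability at least $1-\delta$. On this event, $\eta\le\sigma/3$ and $(t+2)\Delta\le\epsilon/2$. By Lemma 4, the error is at most $\exp(\epsilon/2)-1\le\epsilon$. ∎

## D Addendum on Kernels without Boundary Correction

This appendix is not used in the proof of Theorem 1. Let $k_h(x,y)=h^{-1}K((x-y)/h)$ on $[0,1]^2$, where $K\in L^2(\mathbb R)$ and $\int K=1$. The third condition in (5) still holds, and hence so does (11).

**Proposition 5.**

*(a) Let $\beta\le1$, $K\ge0$ and $\int|u|K(u)\,du<\infty$. Then the conclusion of Theorem 1 holds for this kernel, with $h_1=h_2=h_3=h_*$.*

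*(b) Let $\beta>1$, and let $K$ be even and supported in $[-1,1]$. With the bandwidths of [1], condition (1) does not imply that conclusion, whatever the constant $C$.*

**Proof.** (a) We apply Lemma 4 to the model with the smoothed emissions $\bar O_j$ of Appendix B, where $h=h_*$.

Assumption 2 gives $O_j\le1+L$, so $0\le\bar O_j\le1+L$. Also $\int_0^1\bar O_j\le1$. Extend $O_j$ by zero. A shift by $s$ changes it by at most $L|s|^\beta+(1+L)|s|$ in $L^1[0,1]$. Averaging over shifts gives $\int_0^1|\bar O_j-O_j|\lesssim h^\beta$, and hence $\|\bar O_j-O_j\|^2\lesssim h^\beta$. Define $\bar p,\bar P_1,\bar P_{21},\bar P_{321}$ by (3) and (4) with $\bar O$ in place of $O$. The last three are the means of the density estimates.

Next we check that smoothing preserves the conditioning. Given $a$, choose $f$ with $P_{21}f=Oa$ and $\|f\|\le\|Oa\|/\sigma$. Then $a=Wf$, so $\|a\|_1\le M\|f\|\le M\|Oa\|/\sigma$. Multiplying by $\|a\|_1\le\kappa\|Oa\|$ gives

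$$
\|(\bar O-O)a\|^2\lesssim h^\beta\|a\|_1^2\lesssim h^\beta\,\frac\kappa\sigma\,\|Oa\|^2 .
$$

By (12) with $c$ small, $J=I+(\bar O-O)O^\dagger$ therefore satisfies $\|J-I\|\le\frac12$. Since $\bar O=JO$ and $\bar P_{21}=JP_{21}J^\top$, we get $\|a\|_1\le2\kappa\|\bar Oa\|$ and $\sigma_m(\bar P_{21})\ge\sigma/4$.

Lemmas 2 and 4 use the emissions only through (3), (4) and (9). They thus apply to the smoothed model, with $\sigma_m(\bar P_{21})$, $2\kappa$ and $1+L$ in place of $\sigma$, $\kappa$ and $M$. For small $c$, (11) and (12) give $\int|\hat p-\bar p|\le\epsilon/2$ with probability at least $1-\delta$. Replacing one emission factor at a time gives $\int|\bar p-p|\lesssim th^\beta$, which by (12) is also at most $\epsilon/2$.

(b) Take $m=t=1$ and $O_1\equiv1$. Put $h=h_3$ and let $N\to\infty$. With $\delta=\frac12$, the claimed guarantee is an error $\lesssim h^\beta$ with probability at least $\frac12$.

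By (11), with probability at least $\frac34$ all three estimates lie within $\lesssim h^\beta$ of their means, and these means tend to $1$ in $L^2$. On this event $\hat b_1$, $\hat b_\infty$ and $\|R\|$ stay bounded. Since $\mathbb E\hat P_{321}=\bar O_1\otimes\bar O_1\otimes\bar O_1$, formula (7) gives $\int|\hat p-\lambda\bar O_1|\lesssim h^\beta$ for some scalar $\lambda$.

For $0\le u\le1$ we have $\bar O_1(hu)=\Phi(u):=\int_{-1}^uK$. The function $\Phi$ is continuous, with $\Phi(0)=\frac12$ and $\Phi(1)=1$. So $\gamma=\min_\lambda\int_0^1|\lambda\Phi-1|$ is positive, and $\int|\lambda\bar O_1-1|\ge\gamma h$ for every $\lambda$. Because $\beta>1$, for large $N$ the error is at least $\gamma h/2$ with probability at least $\frac34$. This contradicts the claimed guarantee. ∎
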